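\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ve}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\KK}[1]{$(\mathrm{K}_{#1})$}
\newcommand{\AD}[1]{$(\mathrm{A}_{#1})$}

\title{Measures of Risk that Satisfy the Kantorovich Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which risk measures the Kantorovich duality remains true when every expectation in it is replaced by the risk measure. Such a duality says that the worst-case risk of a nonlinear loss, over all joint distributions of the factors with given marginals, is the least total of separate capital charges on single-factor positions that cover the loss. We prove that Expected Shortfall is the only law-invariant monetary risk measure with this property. Neither convexity nor positive homogeneity is assumed. For every spectral risk measure and every number of factors, we compute the largest relative duality gap. We then study a weaker duality, which only reduces the worst case of a nonlinear loss to the worst case of a sum. With two factors, the distortion risk measures that satisfy it are exactly Value-at-Risk and Expected Shortfall. With three or more factors, we find all law-invariant monetary risk measures that satisfy it. They are given by a nonlinear version of the Rockafellar--Uryasev formula.
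\end{abstract}

%=================================================
\section{Introduction}

Capital requirements are computed by applying a functional $R$ to a random loss. In this paper, losses are bounded random variables on an atomless probability space $(\Omega,\mathcal{F},\bbP)$, and a \emph{risk measure} is any $R:\cL^{\infty}\to\bbR$ with the following three properties.
\begin{enumerate}
\renewcommand{\labelenumi}{\textbf{R.\arabic{enumi}}}
\item (Monotonicity) If $Z\leq Z'$, then $R(Z)\leq R(Z')$.
\item (Cash Invariance) $R(0)=0$, and $R(Z+c)=R(Z)+c$ for constants $c$.
\item (Law Invariance) $R(Z)$ depends only on the distribution of $Z$.
\end{enumerate}
These are the normalized law-invariant monetary risk measures. They include Value-at-Risk (VaR), Expected Shortfall (ES), all spectral and distortion risk measures, expectiles, and the entropic risk measure.

Suppose that a loss $L(X,Y)$ depends on a market factor $X$ and a credit factor $Y$, and that only their separate laws $\mu$ and $\nu$ are available. \citet{GHS} study the largest value of a spectral risk measure of $L$ over the set $\Pi(\mu,\nu)$ of joint laws, which they call the Maximum Spectral Measure (MSP). They prove a strong duality theorem for it. Their dual problem involves an auxiliary function of the confidence level, and its potentials dominate a convex transform of $L$ and are priced by expectation.

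\subsection*{This Paper's Contribution}

There is a more literal candidate for a duality theorem, namely
\begin{equation}\label{IntroK}
\sup_{\pi\in\Pi(\mu,\nu)} R_{\pi}(L)=\inf_{\varphi(x)+\psi(y)\geq L(x,y)} \big\{R_{\mu}(\varphi)+R_{\nu}(\psi)\big\},
\end{equation}
where subscripts indicate the underlying probability measure. On the right, the loss is covered by a pure market position and a pure credit position, and each is charged on its own. Thus~\eqref{IntroK} says that separate charges can reproduce the worst-case capital exactly. A weaker requirement is
\begin{equation}\label{IntroA}
\sup_{\pi\in\Pi(\mu,\nu)} R_{\pi}(L)=\inf_{\varphi(x)+\psi(y)\geq L(x,y)}\ \sup_{\pi\in\Pi(\mu,\nu)} R_{\pi}\big(\varphi(X)+\psi(Y)\big),
\end{equation}
which reduces the problem to risk aggregation for a sum of real random variables. When $R$ is the expectation, both identities are the Kantorovich duality. We ask which risk measures satisfy them for all losses and marginals, with two or with $n$ factors. The answers are as follows.

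\begin{itemize}
\item Identity~\eqref{IntroK} holds if and only if $R=\ES_{\alpha}$ for some $\alpha\in[0,1]$, where $\ES_0$ is the mean and $\ES_1$ is the essential supremum (Theorem~\ref{ThmES}).
\item For a spectral risk measure with distortion function $h$, the supremum over nonnegative $n$-factor losses of the ratio of the right side of~\eqref{IntroK} to the left side is $\sup_{t}\min\{1,nh(t/n)\}/h(t)$ (Theorem~\ref{ThmGap}).
\item A distortion risk measure satisfies~\eqref{IntroA} with two factors if and only if it is a VaR or an ES (Theorem~\ref{ThmTwo}). One property therefore selects precisely the two families used in regulation.
\item A risk measure satisfies~\eqref{IntroA} with $n\geq3$ factors if and only if
\[
R(Z)=\min_{b\in\bbR}\big\{b+f\big(\bbE[(Z-b)_{+}]\big)\big\}
\]
for a function $f$ in an explicit class. The only positively homogeneous solution is ES (Theorem~\ref{ThmThree}).
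\end{itemize}
The positive statements hold on Polish spaces, while the converses use only finite spaces. We do not classify the two-factor solutions of~\eqref{IntroA} that are neither distortion risk measures nor monotone in the increasing convex order; see Remark~\ref{RemLattice}.

\subsection*{Related Literature}

The closest earlier results are those of \citet{GHS} and \citet{LWWZ}. That ES satisfies~\eqref{IntroK} follows quickly from the dual problem for the Maximum Expected Shortfall in the former paper. It is also a form of the duality for optimal partial transport (\citet{CM}). \citet{LWWZ} study transport with a distorted expectation as objective. They establish weak duality for distortions that are concave in our sign convention, and strong duality for affine costs. That VaR satisfies~\eqref{IntroA} is essentially the marginal theorem of \citet{Strassen}. We include short proofs of these two positive statements. Our contribution consists of the converses, the exact gap, and the classification for three or more factors.

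\citet{EMNP} rewrite the MSP problem as a linear transport problem with one additional marginal, and \citet{BBP} represent law-invariant coherent risk measures themselves through optimal transport. Neither concerns~\eqref{IntroK}. On the applied side, \citet{BJRS} show that adding market and credit charges can understate the risk of a loss that is not additive in the two factors.

ES has been characterized through risk concentration by \citet{WZ} and through Bayes risk by \citet{EMWW}. \citet{KP} characterize VaR and the mean among distortion risk measures by elicitability. We are not aware of an earlier characterization by transport duality. Two of our test problems are classical. One is the maximum of risks whose large values are mutually exclusive (\citet{LR}; see also \citet{LSW}). The other is the triangle configuration for which K\H{o}nig's theorem fails in tripartite hypergraphs.

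\medskip
Section~\ref{SecForm} formulates the two dualities. Section~\ref{SecK} characterizes ES, and Section~\ref{SecGap} computes the gap for spectral risk measures. Section~\ref{SecA} treats the weaker duality, and Section~\ref{SecEnd} lists some open questions.

%=================================================
\section{Risk Measures and Problem Formulation}\label{SecForm}

\subsection{Notation}

A random variable is \emph{simple} if it takes finitely many values; we discard values of probability zero. We write $B_p$ for a Bernoulli variable with mean $p$. For a law $P$ with bounded support, $R(P)$ is the risk of a variable with that law. We set $R_{\pi}(L):=R(L_{\#}\pi)$, where $L_{\#}\pi$ is the law of $L$ under $\pi$. A risk measure is monotone in the usual stochastic order and $1$-Lipschitz in the supremum norm. In particular, it is determined by its values on simple variables.

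Let $C_P(b):=\int(z-b)_+\,dP(z)$. The \emph{increasing convex order} is defined by $Q\leq_{\mathrm{icx}}P$ if $C_Q\leq C_P$. We use two standard facts about it (e.g., \citet{MS}). First, if $Q\leq_{\mathrm{icx}}P$, then there are $W\sim Q$ and $Z\sim P$ with $W\leq\bbE[Z\mid W]$. Second, among sums whose terms have given laws, the comonotonic sum is the largest in this order.

\subsection{Distortion and Spectral Risk Measures}

A \emph{distortion function} is a nondecreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. It need not be continuous. The associated risk measure is
\[
R^{h}(Z):=\int_0^\infty h\big(\bbP(Z>z)\big)\,dz\qquad(Z\geq0),
\]
extended by cash invariance. The $\{0,1\}$-valued distortions give the left and right quantiles, including the essential infimum and supremum. We call each of these a VaR. The spectral risk measure with spectral function $\sigma$, a nondecreasing probability density on $[0,1]$, corresponds to the concave function $h(t)=\int_{1-t}^1\sigma(u)\,du$. It is subadditive.

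For $\alpha\in[0,1)$, $\ES_\alpha$ corresponds to $h(t)=\min\{1,t/(1-\alpha)\}$. By \citet{RU},
\begin{equation}\label{RUFormula}
\ES_\alpha(Z)=\min_{b\in\bbR}\big\{b+(1-\alpha)^{-1}\bbE[(Z-b)_+]\big\},
\end{equation}
with a minimizer between the essential bounds of $Z$.

\subsection{Maximum Risk and Two Dual Problems}

An \emph{$n$-factor problem} consists of Polish spaces $\cX_1,\dots,\cX_n$, Borel probability measures $\mu_i$ on $\cX_i$, and a bounded upper semicontinuous loss $L$ on $\cW:=\prod_i\cX_i$. It is \emph{finite} if $\cW$ is finite. Let $\Pi$ be the set of couplings of $\mu_1,\dots,\mu_n$. Let $\Phi_L$ be the set of tuples $\varphi=(\varphi_1,\dots,\varphi_n)$ of bounded Borel functions such that $\oplus\varphi(x):=\sum_i\varphi_i(x_i)\geq L(x)$ on $\cW$. We call $\oplus\varphi$ an \emph{additive majorant} of $L$. Define
\[
\bar R(L):=\sup_{\pi\in\Pi}R_\pi(L),\qquad
D_R(L):=\inf_{\varphi\in\Phi_L}\sum_{i=1}^n R_{\mu_i}(\varphi_i),\qquad
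A_R(L):=\inf_{\varphi\in\Phi_L}\bar R(\oplus\varphi).
\]

\begin{definition}
Let $n\geq2$. A risk measure satisfies \KK{n} if $\bar R(L)=D_R(L)$ in every $n$-factor problem. It satisfies \AD{n} if $\bar R(L)=A_R(L)$ in every $n$-factor problem.
\end{definition}

Each property passes from $n+1$ to $n$, by taking one space to be a point. If $R$ is subadditive, then $\bar R\leq A_R\leq D_R$. Whenever \KK{n} or \AD{n} is a hypothesis below, it is applied only to finite problems.

%=================================================
\section{Duality with Separate Capital Charges}\label{SecK}

\subsection{Preliminary Results}

We rely on two classical theorems. The first is the Kantorovich duality with attainment (\citet{Kellerer}): for bounded upper semicontinuous $G:\cW\to\bbR$,
\begin{equation}\label{Kant}
\max_{\pi\in\Pi}\bbE_\pi[G]=\min_{\varphi\in\Phi_G}\sum_{i=1}^n\int\varphi_i\,d\mu_i .
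\end{equation}
If $G\geq0$, the minimizers may be taken with values in $[0,\sup G]$. Indeed, the infima of Kellerer's integrable minimizers have a nonnegative sum, so we can shift the functions to be nonnegative and then truncate them.

The second is the minimax theorem (\citet{Fan}). Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $M$ be convex. If $F:K\times M\to\bbR$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_K\sup_M F=\sup_M\min_K F$.

We also note that a nonnegative measure on $\cW$ whose marginals are at most $\mu_1,\dots,\mu_n$ is dominated by some $\pi\in\Pi$. One adds a suitable multiple of the product of the missing marginals.

\begin{lemma}\label{LemExcess}
If $\bbE_\pi[(L-b)_+]\leq s$ for all $\pi\in\Pi$, then there are bounded Borel $\psi_i\geq0$ with $b+\oplus\psi\geq L$ and $\sum_i\int\psi_i\,d\mu_i\leq s$.
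\end{lemma}

\begin{proof}
Apply~\eqref{Kant} to $G=(L-b)_+$.
\end{proof}

\begin{lemma}\label{LemNormal}
In a finite problem, each of $D_R(L)$ and $A_R(L)$ is attained by a majorant $b+\oplus\psi$ with
\[
\min L\leq b\leq\max L,\qquad \min\psi_i=0,\qquad \max\psi_i\leq\max L-\min L .
\]
\end{lemma}

\begin{proof}
Let $\varphi\in\Phi_L$, so that $b':=\sum_i\min\varphi_i\geq\min L$. Put $b=\min\{b',\max L\}$ and $\psi_i=\min\{\varphi_i-\min\varphi_i,\ \max L-\min L\}$. Wherever one of these truncations is active, $b+\oplus\psi\geq\max L$. Hence $b+\oplus\psi\geq L$, and neither objective has increased. The set of such $(b,\psi)$ is compact, and both objectives are continuous on it.
\end{proof}

The next lemma records what the two dualities say about the loss $\max\{x,y\}$.

\begin{lemma}\label{LemSplit}
Let $Z$ be simple and let $E$ be an event.
\begin{enumerate}
\item Under \KK{2}, there is $b\in[\min Z,\max Z]$ such that
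\[
b+R\big((Z-b)_+\one_E\big)+R\big((Z-b)_+\one_{E^c}\big)\leq R(Z).
\]
\item Under \AD{2}, there is $b\in[\min Z,\max Z]$ such that $R(b+U+V)\leq R(Z)$ whenever $U$ has the law of $(Z-b)_+\one_E$ and $V$ has the law of $(Z-b)_+\one_{E^c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\min Z$, $X=Z\one_E+m\one_{E^c}$ and $Y=m\one_E+Z\one_{E^c}$. Take both factor spaces to be the range of $Z$, with the laws of $X$ and $Y$ as marginals, and let $L(x,y)=\max\{x,y\}$. For $z\geq m$ and $\pi\in\Pi$,
\[
\pi(L>z)\leq\bbP(X>z)+\bbP(Y>z)=\bbP(Z>z).
\]
Since $L(X,Y)=Z$, we get $\bar R(L)=R(Z)$. Let $b+\psi_1(x)+\psi_2(y)$ be an optimal majorant as in Lemma~\ref{LemNormal}. Evaluating at a zero of $\psi_2$ gives $\psi_1(x)\geq(x-b)_+$, and likewise $\psi_2(y)\geq(y-b)_+$. As $b\geq m$, we have $(X-b)_+=(Z-b)_+\one_E$ and $(Y-b)_+=(Z-b)_+\one_{E^c}$. Both claims follow by monotonicity.
\end{proof}

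\subsection{The Cost of Rare Losses}

In this subsection, $R$ satisfies \KK{2}. Taking $L(x,y)=x+y$ shows that $R$ is subadditive on simple variables. For $x\geq0$ and $p\in(0,1]$, define
\[
\ell_p(x):=R(xB_p)/p,\qquad \ell(x):=\sup_{p}\ell_p(x)\in[x,\infty].
\]
The function $\ell$ is nondecreasing, subadditive and lower semicontinuous, and $\ell(0)=0$. Subadditivity also gives $R(xB_p)\leq\lceil p/q\rceil R(xB_q)$, so that $\ell(x)=\lim_{q\downarrow0}\ell_q(x)$. We first show that $\ell$ determines $R$, through a formula of the optimized certainty equivalent type (\citet{BT}).

\begin{lemma}\label{LemOCE}
For simple $Z$,
\begin{equation}\label{OCE}
R(Z)=\min_{b\in\bbR}\big\{b+\bbE[\ell((Z-b)_+)]\big\},
\end{equation}
and there is a minimizer in $[\min Z,\max Z]$.
\end{lemma}

\begin{proof}
Let $Z$ take the values $z_j$ with probabilities $p_j$. Since $Z\leq b+\sum_j(z_j-b)_+\one_{\{Z=z_j\}}$, subadditivity gives $R(Z)\leq b+\bbE[\ell((Z-b)_+)]$ for every $b$.

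We claim that for each partition $E_1,\dots,E_k$ of $\Omega$ there is $b\geq\min Z$ with
\begin{equation}\label{Partition}
b+\sum_{i=1}^kR\big((Z-b)_+\one_{E_i}\big)\leq R(Z).
\end{equation}
For $k=1$, take $b=\min Z$. For $k>1$, let $b'$ work for the partition in which $E_{k-1}$ and $E_k$ are merged. Apply Lemma~\ref{LemSplit}(1) to $(Z-b')_+\one_{E_{k-1}\cup E_k}$ and the event $E_k$, obtaining a constant $b''\geq0$. Then $b=b'+b''$ satisfies~\eqref{Partition}. We may replace $b$ by $\min\{b,\max Z\}$.

Now divide each event $\{Z=z_j\}$ into $N$ equally likely parts. This gives $b_N\in[\min Z,\max Z]$ with
\[
b_N+\sum_jp_j\,\ell_{p_j/N}\big((z_j-b_N)_+\big)\leq R(Z).
\]
Along a subsequence, $b_N\to b$. By monotonicity, $b+\sum_jp_j\ell((z_j-b-\ve)_+)\leq R(Z)$ for each $\ve>0$. Let $\ve\downarrow0$ and use lower semicontinuity.
\end{proof}

\begin{lemma}\label{LemCont}
If $\ell$ is finite, then it is continuous.
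\end{lemma}

\begin{proof}
By monotonicity and subadditivity, it suffices to show that $\lambda:=\ell(0+)$ is zero. Suppose not. Choose $x\in(0,\lambda)$ with $\ell(2x)<\frac32\lambda$, and put $p=x/\lambda$. In~\eqref{OCE} for $xB_p$, every $b\in[0,x)$ gives at least $p\lambda=x$. Hence $R(xB_p)=x$.

Consider $L(u,v)=xu+xv$ on $\{0,1\}^2$, with both marginals Bernoulli with mean $p$. If $\varphi\in\Phi_L$, then the two constants $\min_u(\varphi_i(u)-xu)$ have a nonnegative sum. Therefore $D_R(L)\geq2R(xB_p)=2x$. On the other hand, let $\pi\in\Pi$ and $r=\pi(\{(1,1)\})$. The choices $b=0$ and $b=x$ in~\eqref{OCE} give
\[
R_\pi(L)\leq(2p-r)\,\ell(2x)\qquad\text{and}\qquad R_\pi(L)\leq x+r\,\ell(2x).
\]
Averaging, we obtain $\bar R(L)\leq x/2+p\,\ell(2x)<2x$, contrary to \KK{2}.
\end{proof}

\begin{lemma}\label{LemLinear}
If $\ell$ is finite, then it is linear.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $c=\max\{x:\ell(x)\leq\eta\}$, so that $0<c\leq\eta$. Fix $a>0$. For $p\in(0,\frac12)$, consider $L(u,v)=(c+au)v$ on $\{0,1\}^2$, with Bernoulli marginals of means $p$ and $2p$. Taking $b=0$ in~\eqref{OCE} gives $\bar R(L)\leq p\,\ell(a+c)+p\,\ell(c)$.

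Let $b_0+\psi_1(u)+\psi_2(v)$ attain $D_R(L)$ as in Lemma~\ref{LemNormal}, and let $b_i\geq0$ be a minimizer in~\eqref{OCE} for $\psi_i$. Set
\[
b=b_0+b_1+b_2\geq0,\quad r=(\psi_1(0)-b_1)_+,\quad s=(\psi_1(1)-b_1)_+,\quad t=(\psi_2(1)-b_2)_+ .
\]
Then $s,t\in[0,a+c]$. The constraints at $(1,1)$ and $(0,1)$, and \KK{2}, give
\[
b+s+t\geq a+c,\qquad b+r+t\geq c,\qquad
b+(1-p)\ell(r)+p\,\ell(s)+2p\,\ell(t)\leq p\,\ell(a+c)+p\,\ell(c).
\]
Let $p\downarrow0$. Then $b,r\to0$, and any limit point of $(s,t)$, denoted by the same letters, satisfies
\[
s+t\geq a+c,\qquad t\geq c,\qquad \ell(s)+2\ell(t)\leq\ell(a+c)+\ell(c).
\]
Since $\ell(s)+\ell(t)\geq\ell(a+c)$, it follows that $\ell(t)\leq\ell(c)$. The choice of $c$ forces $t=c$. Thus $s\geq a$ and $\ell(a)+\ell(c)\leq\ell(a+c)$, with equality by subadditivity.

As $a$ was arbitrary, $\ell(kc)=k\ell(c)$ for all integers $k\geq0$. Hence $\lfloor x/c\rfloor\leq\ell(x)/\ell(c)\leq\lceil x/c\rceil$ for all $x\geq0$. Comparing with the same bounds at $x=1$ and letting $\eta\downarrow0$ yields $\ell(x)=x\,\ell(1)$.
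\end{proof}

\subsection{A Characterization of Expected Shortfall}

\begin{theorem}\label{ThmES}
Let $n\geq2$. A risk measure satisfies \KK{n} if and only if it equals $\ES_\alpha$ for some $\alpha\in[0,1]$.
\end{theorem}

\begin{proof}
Suppose that \KK{n}, and hence \KK{2}, holds. If $\ell(x)=\infty$ for some $x$, then $\ell=\infty$ on $(0,\infty)$ by subadditivity, and~\eqref{OCE} gives $R=\ES_1$. Otherwise, Lemma~\ref{LemLinear} and $\ell(1)\geq1$ give $\ell(x)=x/(1-\alpha)$ for some $\alpha\in[0,1)$. Then~\eqref{OCE} is~\eqref{RUFormula}, so $R=\ES_\alpha$.

Conversely, let $R=\ES_\alpha$. Subadditivity gives $\bar R\leq D_R$. If $\alpha<1$, apply the minimax theorem to~\eqref{RUFormula} on $[\inf L,\sup L]\times\Pi$. There is then a $b$ with $\bar R(L)=b+s/(1-\alpha)$, where $s=\sup_\pi\bbE_\pi[(L-b)_+]$. The functions of Lemma~\ref{LemExcess} satisfy
\[
D_R(L)\leq b+\sum_iR_{\mu_i}(\psi_i)\leq b+(1-\alpha)^{-1}\sum_i\int\psi_i\,d\mu_i\leq\bar R(L).
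\]
If $\alpha=1$, use Lemma~\ref{LemExcess} with $b=\bar R(L)$ and $s=0$.
\end{proof}

\begin{remark}
The necessity proof uses only losses of the forms $a(x+y)$, $\max\{x,y\}$ and $(c+ax)y$, the last on $\{0,1\}^2$. So ES is already forced if~\eqref{IntroK} is required only for nondecreasing functions of two real factors with finite support.
\end{remark}

%=================================================
\section{The Special Case of Spectral Risk Measures}\label{SecGap}

By Theorem~\ref{ThmES}, every spectral risk measure other than ES has a duality gap. We now compute it. As in \citet{GHS}, let $\sigma$ be a bounded spectral function. Let $h$ be its distortion function, and define
\[
h_n(t):=\min\{1,\ n\,h(t/n)\}.
\]
This is a concave distortion function with $h\leq h_n\leq nh$.

Let $\cQ_i$ be the set of $\xi\in\cL^\infty(\mu_i)$ such that $\int g\xi\,d\mu_i\leq R^h_{\mu_i}(g)$ for all bounded Borel $g$. It is a convex, weak$^*$ compact set of probability densities bounded by $\|\sigma\|_\infty$, and $R^h_{\mu_i}(g)=\max_{\xi\in\cQ_i}\int g\xi\,d\mu_i$ (e.g., \citet[Chap.~4]{FS}). The next lemma assembles separate stress scenarios for the factors into a joint one.

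\begin{lemma}\label{LemGlue}
Let $\Theta$ be a probability measure on $\cW$ with marginals $\xi_i\mu_i$, where $\xi_i\in\cQ_i$. Then there is $\pi\in\Pi$ such that $\Theta(E)\leq h_n(\pi(E))$ for all Borel sets $E$.
\end{lemma}

\begin{proof}
The function $\max_i\xi_i(x_i)$ is positive $\Theta$-a.s. Define $d\pi_0=d\Theta/\max_i\xi_i(x_i)$. Since $d\pi_0\leq d\Theta/\xi_i(x_i)$, the $i$th marginal of $\pi_0$ is at most $\mu_i$. Choose $\pi\in\Pi$ with $\pi\geq\pi_0$.

Partition $E$ into sets $E_1,\dots,E_n$ according to the first index at which $\xi_i(x_i)$ is maximal. The $i$th marginal of the restriction of $\pi_0$ to $E_i$ has the form $g_i\mu_i$, with $0\leq g_i\leq1$. By Jensen's inequality,
\[
\Theta(E_i)=\int g_i\xi_i\,d\mu_i\leq\int_0^1h\big(\mu_i(g_i>u)\big)\,du\leq h\Big(\int g_i\,d\mu_i\Big)=h(\pi_0(E_i)).
\]
Summing and using concavity again gives $\Theta(E)\leq nh(\pi(E)/n)$. Also $\Theta(E)\leq1$.
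\end{proof}

\begin{theorem}[Exact Duality Gap]\label{ThmGap}
In every $n$-factor problem,
\[
\bar R^{h}(L)\leq D_{R^h}(L)\leq\bar R^{h_n}(L),
\]
and $h_n$ is the smallest distortion function for which the second inequality always holds. Moreover, taking the supremum over all $n$-factor problems with $L\geq0$ and $\bar R^h(L)>0$,
\begin{equation}\label{GapFormula}
\sup\frac{D_{R^h}(L)}{\bar R^h(L)}=\sup_{0<t\leq1}\frac{\min\{1,\ nh(t/n)\}}{h(t)}.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is subadditivity. By the minimax theorem,
\[
D_{R^h}(L)=\max_{\xi\in\prod_i\cQ_i}\ \inf_{\varphi\in\Phi_L}\sum_i\int\varphi_i\xi_i\,d\mu_i .
\]
Apply~\eqref{Kant} with the marginals $\xi_i\mu_i$ of a maximizer. This gives $D_{R^h}(L)=\bbE_\Theta[L]$ for some $\Theta$ as in Lemma~\ref{LemGlue}. Using that lemma on the sets $\{L>z\}$, we obtain $\bbE_\Theta[L]\leq R^{h_n}_\pi(L)$. This proves the second inequality, and with it ``$\leq$'' in~\eqref{GapFormula}.

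For sharpness, fix $t\in(0,1]$. Let $L(x)=\max_ix_i$ on $\{0,1\}^n$, with Bernoulli marginals of mean $t/n$. Then $\bar R^g(L)=g(t)$ for every distortion function $g$. A majorant as in Lemma~\ref{LemNormal} has $b\in[0,1]$ and $\psi_i(1)\geq1-b$. Its cost is at least $b+(1-b)\,nh(t/n)\geq h_n(t)$. Thus $D_{R^h}(L)=h_n(t)$, which proves the remaining claims.
\end{proof}

\begin{example}
For $\sigma(u)=2u$ and $n=2$, we have $h(t)=2t-t^2$. The supremum in~\eqref{GapFormula} is attained at $t=2-\sqrt2$ and equals $(1+\sqrt2)/2$. Separate charges can therefore exceed the MSP by about $20.7\%$, and by no more.
\end{example}

\begin{example}
For $R=\frac1n\ES_{1-\ve}+(1-\frac1n)\bbE$ with $0<\ve\leq1/n$, we have $h_n(n\ve)=1$ and $h(n\ve)\leq\frac1n+n\ve$. So $n$ is the best bound on~\eqref{GapFormula} that is valid for all spectral functions.
\end{example}

%=================================================
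\section{Reduction to Additive Losses}\label{SecA}

We turn to the weaker property \AD{n}, which does not force subadditivity.

\subsection{Two Factors: Value-at-Risk and Expected Shortfall}

\begin{lemma}\label{LemCauchy}
Suppose that $R^h$ satisfies \AD{2}. If $p,r>0$ and $p+r\leq1$, then
\begin{equation}\label{Cauchy}
h(p+r)\geq\min\{1,\ h(p)+h(r)\},
\end{equation}
with equality when $h(r)<h(p)$.
\end{lemma}

\begin{proof}
For the inequality, we may assume $h(p+r)<1$. Apply Lemma~\ref{LemSplit}(2) to $Z=B_{p+r}$ and an event $E\subset\{Z=1\}$ of probability $p$. Taking $U,V$ with disjoint supports gives $b+(1-b)h(p+r)\leq h(p+r)$, so $b=0$. Taking them comonotonic then gives $h(p)+h(r)\leq h(p+r)$.

For the equality, we may assume $h(r)<h(p)<1$, so that $r<p$. Let $L(u,v)=(1+u)v$ on $\{0,1\}^2$, with Bernoulli marginals of means $r$ and $p$. Then $\bar R^h(L)=h(p)+h(r)$. This value is attained by the coupling with masses $r$, $p-r$ and $1-p$ at $(1,1)$, $(0,1)$ and $(0,0)$. Under this coupling, raising $L(0,1)$ by $\eta\in(0,1]$ adds $\eta(h(p)-h(r))>0$ to the risk, and raising $L(0,0)$ by $\eta$ adds $\eta(1-h(p))>0$. An optimal additive majorant $S$ therefore has $S(0,1)=1$ and $S(0,0)=0$. By additivity,
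\[
S(1,0)=S(1,1)+S(0,0)-S(0,1)\geq1 .
\]
Under the coupling with no mass at $(1,1)$, the risk of $S$ is at least $h(p+r)$. Hence $h(p+r)\leq h(p)+h(r)$.
\end{proof}

\begin{theorem}\label{ThmTwo}
A distortion risk measure satisfies \AD{2} if and only if it is a VaR or an ES.
\end{theorem}

\begin{proof}
Suppose that $R^h$ satisfies \AD{2} and is not a VaR, so that $0<h(p_0)<1$ for some $p_0$. By~\eqref{Cauchy}, $k\,h(p_0/k)\leq h(p_0)$ for all $k$, and thus $h(0+)=0$. If $h(r)=0$ for some $r$ of the form $(1-p_0)/k$, then $k$ applications of the equality case would give $h(1)=h(p_0)$. Hence $h>0$ on $(0,1]$.

It now follows from~\eqref{Cauchy} that $h(r)<h(p)$ whenever $0<r<p$ and $h(p)<1$. So~\eqref{Cauchy} is an equality whenever $r<p$. Together with $h(0+)=0$, this shows that $h$ is continuous, and the equality extends to $r=p$. Let $m=\min\{t:h(t)=1\}$. Then $h(p+r)=h(p)+h(r)$ for $p+r<m$. Therefore $h(t)=\min\{1,t/m\}$, and $R^h=\ES_{1-m}$.

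Conversely, ES satisfies \AD{2} by Theorem~\ref{ThmES} and subadditivity. Let $h$ be $\{0,1\}$-valued, and fix $b>\bar R^h(L)$. The set $F=\{L\geq b\}$ is closed, so $s=\max_\pi\pi(F)$ is attained. We have $h(s)=0$, since otherwise a maximizer would have risk at least $b$. By~\eqref{Kant}, there are $\psi_1,\psi_2$ with values in $[0,1]$, with $\oplus\psi\geq\one_F$, and with integrals summing to $s$. For $u\in(0,1)$, let $E_1=\{\psi_1>u\}$ and $E_2=\{\psi_2\geq1-u\}$. Every $(x,y)\in F$ has $x\in E_1$ or $y\in E_2$. The average over $u$ of $\mu_1(E_1)+\mu_2(E_2)$ is $s$, so we may fix $u$ for which this sum is at most $s$. For large $M$, the function
\[
S(x,y)=b+M\one_{E_1}(x)+M\one_{E_2}(y)
\]
majorizes $L$, and $\pi(S>b)\leq s$ for all $\pi\in\Pi$. Hence $A_{R^h}(L)\leq b$. Let $b\downarrow\bar R^h(L)$.
\end{proof}

\subsection{Three Factors and the Increasing Convex Order}

We return to general risk measures. A third factor turns out to force monotonicity in the increasing convex order, the property called consistency by \citet{MW}. We first show that \AD{n} can be applied to one part of a distribution while the rest is held fixed.

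\begin{lemma}\label{LemLocal}
Suppose that $R$ satisfies \AD{n}. Consider a finite $n$-factor problem, a number $\theta\in(0,1]$, and a finitely supported measure $\kappa\geq0$ on $\bbR$ of mass $1-\theta$. Then $L$ has an additive majorant $S$ with
\[
\sup_{\pi\in\Pi}R(\theta S_\#\pi+\kappa)\leq\sup_{\pi\in\Pi}R(\theta L_\#\pi+\kappa).
\]
\end{lemma}

\begin{proof}
Add to each $\cX_i$ a disjoint copy of the support $T$ of $\kappa$, and use the marginals $\theta\mu_i+\kappa$. Define $L'=L$ on $\cW$ and $L'(z,\dots,z)=z$ for $z\in T$. Elsewhere, let $L'$ be a constant below all these values. Let $\pi'$ be a coupling in the enlarged problem. Its restriction to $\cW$ is at most $\theta\pi$ for some $\pi\in\Pi$, and its mass at $(z,\dots,z)$ is at most $\kappa(\{z\})$. So $L'_\#\pi'$ is stochastically dominated by $\theta L_\#\pi+\kappa$, and $\bar R(L')$ is at most the right side of the claim.

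Let $S'$ be an optimal additive majorant of $L'$, and let $S$ be its restriction to $\cW$. For $\pi\in\Pi$, consider the coupling consisting of $\theta\pi$ on $\cW$ and $\kappa$ on the diagonal of $T^n$. Under it, the law of $S'$ dominates $\theta S_\#\pi+\kappa$. Hence the left side is at most $\bar R(S')=\bar R(L')$.
\end{proof}

For $a>c$, \emph{averaging mass $w$ at $a$ and $c$} means replacing a part $w(\delta_a+\delta_c)$ of a law by $2w\,\delta_{(a+c)/2}$.

\begin{lemma}\label{LemMajority}
Suppose that $R$ satisfies \AD{3}. Let $P$ be a finitely supported law with $P\geq w(3\delta_a+\delta_c)$, where $a>c$ and $w>0$. Then averaging mass $w$ at $a$ and $c$ does not increase $R(P)$.
\end{lemma}

\begin{proof}
Take three uniform marginals on $\{0,1\}$. Let $L(x)=a$ if $x_1+x_2+x_3\geq2$, and $L(x)=c$ otherwise. Since $\bbE_\pi[x_1+x_2+x_3]=\frac32$, we have $\pi(L=a)\leq\frac34$ for every $\pi$. Apply Lemma~\ref{LemLocal} with $\theta=4w$ and $\kappa=P-w(3\delta_a+\delta_c)$. We obtain an additive $S\geq L$ with $R(\theta S_\#\pi+\kappa)\leq R(P)$ for every $\pi$.

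Relabel the factors so that $S(001)$ is the least of $S(100)$, $S(010)$ and $S(001)$. Additivity gives
\[
2S(100)\geq S(100)+S(001)=S(101)+S(000)\geq a+c,
\]
and likewise $2S(010)\geq a+c$. The uniform law on $\{101,011,100,010\}$ belongs to $\Pi$. At these four points, $S$ is at least $a$, $a$, $\frac{a+c}2$ and $\frac{a+c}2$, respectively. The claim follows by monotonicity.
\end{proof}

\begin{proposition}\label{PropIcx}
If $R$ satisfies \AD{3}, then $R(Q)\leq R(P)$ for all finitely supported laws with $Q\leq_{\mathrm{icx}}P$.
\end{proposition}

\begin{proof}
We first remove the factor $3$ from Lemma~\ref{LemMajority}. Let $P\geq w(\delta_a+\delta_c)$, let $m=(a+c)/2$, and let $P'$ be the result of averaging mass $w$ at $a$ and $c$. Fix $k\geq1$ and put $\eta=2^{-k-1}w$. Lemma~\ref{LemMajority} allows us to average mass $\eta/2$ repeatedly, until the part $w(\delta_a+\delta_c)$ has become
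\[
\eta\,\delta_a+2(w-\eta)\,\delta_m+\eta\,\delta_c .
\]
Next, for $j=0,\dots,k-1$, average mass $2^j\eta$ at $m$ and $m-2^{-j}(m-c)$. The lemma applies, because the mass left at $m$ before step $j$ is $(2^{k+2}-2^j-1)\eta\geq3\cdot2^j\eta$. At the end, the entire mass $2w$ lies at or above $m-2^{-k}(m-c)$. Hence $R(P')\leq R(P)+2^{-k}(m-c)$, and letting $k\to\infty$ gives $R(P')\leq R(P)$.

Now take any nonzero measure $\nu$ with $0\leq\nu\leq P$. Average the $u$-quantile of the normalized $\nu$ with its $(1-u)$-quantile, for all $u<\frac12$. This amounts to finitely many averaging operations. It preserves the barycentre of $\nu$ and at least halves the diameter of its support. By iteration and Lipschitz continuity, collapsing $\nu$ to its barycentre does not increase $R$. Thus $R(\bbE[Z\mid W])\leq R(Z)$ for simple $Z$ and $W$. Finally, choose $W\sim Q$ and $Z\sim P$ with $W\leq\bbE[Z\mid W]$.
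\end{proof}

\subsection{A Nonlinear Rockafellar--Uryasev Formula}

Call $f:[0,\infty)\to[0,\infty]$ \emph{admissible} if $f(0)=0$, $f$ is lower semicontinuous, and $f(s)-s$ is nondecreasing. Such a function defines a risk measure
\begin{equation}\label{Rf}
R^{[f]}(P):=\min_{b\in\bbR}\big\{b+f(C_P(b))\big\}.
\end{equation}
The objective is lower semicontinuous, nonincreasing to the left of the support of $P$, and increasing to its right. So a minimizer exists in the convex hull of the support.

For $b\leq0$, let $\gamma(b):=\max\{s\geq0:f(s)\leq-b\}$. Since $f(s+r)\geq f(s)+r$, the function $\gamma$ is nonincreasing and $1$-Lipschitz, with $\gamma(0)=0$. By construction,
\begin{equation}\label{Witness}
R^{[f]}(P)\leq0\quad\Longleftrightarrow\quad C_P(b)\leq\gamma(b)\ \text{ for some }b\leq0 .
\end{equation}
We call such a $b$ a \emph{witness} for $P$. Let $I:=\{\gamma>0\}$, which is a half-line or is empty. The set $\{(s,-b):0<s\leq\gamma(b)\}$ is the epigraph of $f$ over $(0,\infty)$. Therefore $f$ is convex on $(0,\infty)$ if and only if $\gamma$ is concave on $I$.

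\begin{lemma}\label{LemRep}
Suppose that $R$ satisfies \AD{2} and is monotone for $\leq_{\mathrm{icx}}$ on finitely supported laws. Then $R=R^{[f]}$ for the admissible function
\begin{equation}\label{fDef}
f(s):=\sup\{R(W):\ W\geq0\text{ simple},\ \bbE[W]\leq s\}.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $f(0)=0$, and cash invariance gives $f(s+r)\geq f(s)+r$. Also, $f$ is left-continuous because $R(\theta W)\to R(W)$ as $\theta\uparrow1$. So $f$ is admissible. For simple $Z$, the bound $Z\leq b+(Z-b)_+$ gives $R(Z)\leq R^{[f]}(Z)$.

For the reverse inequality, set $Z_0=Z$. Given $Z_k$, take an event $E_k$ of probability $\frac12$ that is independent of $Z_k$. Lemma~\ref{LemSplit}(2), with $U=V$, gives $b_k\geq\min Z_k$ such that
\[
Z_{k+1}:=b_k+2(Z_k-b_k)_+\one_{E_k}\qquad\text{satisfies}\qquad R(Z_{k+1})\leq R(Z_k).
\]
As $b_k=\min Z_{k+1}\leq R(Z)$, the $b_k$ increase to a finite limit $b$. By induction, $\bbP(Z_{k+1}>b_k)\leq2^{-k-1}$. Furthermore,
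\[
\bbE[(Z_{k+1}-b)_+]=\bbE\big[\big(Z_k-\tfrac{b+b_k}2\big)_+\big]\geq\bbE[(Z_k-b)_+].
\]
Put $s=\bbE[(Z-b)_+]$ and $W_k=(Z_k-b)_+$. For $k\geq1$, we thus have
\[
\bbE[W_k]\geq s,\qquad \bbP(W_k>0)\leq2^{-k},\qquad b_{k-1}+R(W_k)\leq R(Z_k)\leq R(Z).
\]
Let $W$ be simple, with $0\leq W\leq M$ for some $M>0$ and $\bbE[W]\leq s$. For $z\geq0$,
\[
\bbE[(W-z)_+]\leq s(1-z/M)_+,\qquad \bbE[(W_k-z)_+]\geq(s-2^{-k}z)_+ .
\]
Hence $W\leq_{\mathrm{icx}}W_k$ for all large $k$; this is trivial if $s=0$. It follows that $b+R(W)\leq R(Z)$. Taking the supremum over $W$ gives $b+f(s)\leq R(Z)$.
\end{proof}

\begin{lemma}\label{LemConvex}
If $f$ is admissible and $R^{[f]}$ satisfies \AD{2}, then $f$ is convex on $(0,\infty)$.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ is not concave on $I$. We construct a problem in which every coupling has a witness, but no witness is common to all of them.

By continuity, there are $c<d$ in $I$ such that $\gamma$ lies strictly below its chord $g_1$ on $(c,d)$. Write the slope of the line $g_1$ as $-t$. Then $0<t<1$, because $t=0$ or $t=1$ would force the nonincreasing $1$-Lipschitz function $\gamma$ to be affine on $[c,d]$. Let $m=(c+d)/2$.

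For small $\ve>0$, let $g_2$ be the lowest line of slope $-2\ve$ that majorizes $\gamma$ on $[d,0]$. It touches $\gamma$ at some $e\in[d,0]$, and
\[
0<\gamma(d)\leq g_2(d)\leq\gamma(d)+2\ve|d|.
\]
The lines $g_1$ and $g_2$ therefore cross at a point $v\leq d$. As $\ve\downarrow0$, $v$ tends to $d$ and the zero $w$ of $g_2$ tends to $+\infty$. Put $u=w-\frac{v-m}2$ and $a=w+\frac{v-m}2$. Fix $\ve<\min\{1-t,t/3\}$ so small that $v>m$ and $u>0$, and let
\[
P:=(1-t)\,\delta_c+(t-2\ve)\,\delta_v+\ve\,\delta_u+\ve\,\delta_a .
\]
The function $C_P$ equals $\max\{g_1,g_2\}$ on $[c,0]$ and has slope $-1$ to the left of $c$. Consequently,
\begin{equation}\label{Touch}
C_P\geq\gamma\ \text{ on }(-\infty,0],\qquad C_P(c)=\gamma(c),\qquad C_P(e)=\gamma(e),\qquad C_P(m)>\gamma(m).
\end{equation}

Take two uniform marginals on $\{0,1\}$, and let $L(0,0)=c$, $L(0,1)=v$, $L(1,0)=u$ and $L(1,1)=a$. Put $\theta=4\ve$ and $\kappa=P-\ve(\delta_c+\delta_v+\delta_u+\delta_a)\geq0$. As $\pi$ ranges over $\Pi$, the law $\theta L_\#\pi+\kappa$ ranges over
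\[
P_r:=P+r(\delta_u+\delta_v-\delta_a-\delta_c),\qquad|r|\leq\ve .
\]
On $(-\infty,0]$ we have $C_{P_r}=C_P+r\Delta$, where $\Delta(b)=(v-b)_+-(c-b)_+-(v-m)$. This function is positive for $b<m$ and negative for $b>m$. By~\eqref{Touch}, $c$ is a witness for $P_r$ if $r\leq0$, and $e$ is a witness if $r\geq0$.

Lemma~\ref{LemLocal} now gives an additive $S\geq L$ such that $\theta S_\#\pi+\kappa$ has a witness for every $\pi$. Let $b$ be a witness for a coupling under which the two terms of $S$ are comonotonic. That coupling maximizes $\bbE_\pi[(S-b)_+]$, and $S\geq L$, so $b$ is a witness for every $P_r$. Thus $C_P(b)+\ve|\Delta(b)|\leq\gamma(b)$. This contradicts~\eqref{Touch}, whether $b=m$ or $b\neq m$.
\end{proof}

\begin{theorem}\label{ThmThree}
Let $n\geq3$. A risk measure $R$ satisfies \AD{n} if and only if
\[
R(Z)=\min_{b\in\bbR}\big\{b+f\big(\bbE[(Z-b)_+]\big)\big\}
\]
for an admissible $f$ that is convex on $(0,\infty)$. The same holds for $n=2$ among risk measures that are monotone for $\leq_{\mathrm{icx}}$. The positively homogeneous members of this family are the $\ES_\alpha$, $\alpha\in[0,1]$.
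\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{PropIcx} and Lemmas~\ref{LemRep} and~\ref{LemConvex}. If $R$ is positively homogeneous, then~\eqref{fDef} gives $f(s)=sf(1)$ for $s>0$, with $f(1)\in[1,\infty]$. So $R$ is an ES.

For sufficiency, let $n\geq2$ and $R=R^{[f]}$, with $\gamma$ concave on $I$. By cash invariance, assume $\bar R(L)=0$. Write $C_\pi(b)=\bbE_\pi[(L-b)_+]$. By~\eqref{Rf}, each $L_\#\pi$ has a witness in $[\inf L,0]$. We claim that there is a common witness.

If $C_\pi(0)=0$ for all $\pi\in\Pi$, take $b=0$. Otherwise, $\Pi':=\{\pi\in\Pi:C_\pi(0)>0\}$ is nonempty and convex. Each of its elements has a witness in the compact interval $K=[\inf L,0]\cap\bar I$. On $K\times\Pi'$, the function $C_\pi(b)-\gamma(b)$ is continuous and convex in $b$, and affine in $\pi$. The minimax theorem gives $b\in K$ with $C_\pi(b)\leq\gamma(b)$ for all $\pi\in\Pi'$. This inequality extends to all $\pi\in\Pi$, because $(1-\eta)\pi+\eta\pi'\in\Pi'$ whenever $\pi'\in\Pi'$ and $\eta\in(0,1]$. The claim is proved.

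Lemma~\ref{LemExcess}, with $s=\gamma(b)$, now gives a majorant $S=b+\oplus\psi$ with $\bbE_\pi[(S-b)_+]=\sum_i\int\psi_i\,d\mu_i\leq\gamma(b)$ for all $\pi\in\Pi$. By~\eqref{Witness}, $\bar R(S)\leq0$.
\end{proof}

\begin{example}
The function $f$ may jump at zero. For $k>0$ and $f(s)=k+s/(1-\alpha)$ on $(0,\infty)$, we obtain $R=\min\{\ES_\alpha+k,\ \ES_1\}$. This is ES with a fixed add-on, capped at the largest possible loss. It satisfies every \AD{n} and no \KK{n}.
\end{example}

\begin{remark}\label{RemLattice}
With two factors there are further solutions. Let $R(Z)=\min\{m:\bbE\lceil(Z-m)_+\rceil\leq\frac12\}$. In a finite two-factor problem with $\bar R(L)=0$, the transport problem for the integer cost $\lceil L_+\rceil$ has nonnegative integer optimal potentials. Their sum $S\geq L$ has mean at most $\frac12$, so $\bar R(S)\leq0$. Thus~\eqref{IntroA} holds in all finite problems. However, $R(B_{1/2})=0$ and $R(2B_{1/2})=1$, so $R$ is neither positively homogeneous nor monotone for $\leq_{\mathrm{icx}}$.
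\end{remark}

%=================================================
\section{Conclusions and Future Directions}\label{SecEnd}

Among law-invariant monetary risk measures, only ES allows the worst-case capital for every nonlinear loss to be computed from separate charges on the factors. For other spectral risk measures, the cost of separating the charges is given by~\eqref{GapFormula}. If one asks only for a reduction to sums, VaR is the one other distortion risk measure that qualifies with two factors. With three factors, every solution has the form~\eqref{Rf}.

The following questions remain open.
\begin{itemize}
\item Are VaR and ES the only positively homogeneous risk measures that satisfy \AD{2}? Theorems~\ref{ThmTwo} and~\ref{ThmThree} settle this for distortion risk measures and for those that are monotone in the increasing convex order. By Remark~\ref{RemLattice}, a classification without homogeneity would have to account for lattice examples.
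\item What replaces~\eqref{GapFormula} for coherent risk measures that are not spectral, such as expectiles?
\item Which additional risk measures satisfy~\eqref{IntroK} if the loss is restricted to a class arising in practice, such as the counterparty credit losses considered by \citet{GHS}?
\end{itemize}

%=================================================
\end{document}
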